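# The Quadratic Cost of Unbiased Nonstationary Policy Evaluation from Propensity Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit log usually records the probability of the chosen action and nothing else about the exploration policy. We ask how many such events are needed to replay $T$ rounds of a nonstationary policy without bias, when no lower bound on the probabilities is given. For stationary exploration, we give an exact evaluator whose cost is quadratic in $T$. The coefficient is the $\chi^2$-divergence $\sigma^2$ of the target's *time-averaged* policy from the exploration policy. We show that quadratic cost is unavoidable even on logs with small importance weights. On an explicit family of problems we determine the optimal cost including its constant: it is asymptotically $\sigma^2T^2/(4Z^2)$, with $Z$ standard normal. Logging one more probability per event makes the cost linear. With nonstationary exploration, exact replay is in general impossible.

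## 1 Introduction

We study offline evaluation for contextual bandits, where a log is produced by repeating three steps:

1. The world draws a context $x$ from an unknown distribution.
2. An exploration policy draws an action $a\sim\mu(\cdot|x)$ and records its *propensity* $p=\mu(a|x)$.
3. The world draws a reward $r\in[0,1]$ given $x$ and $a$.

A nonstationary target policy $\pi$, such as a learning algorithm, bases its actions on its own history. To *replay* it is to convert the log into a history distributed as if $\pi$ had been deployed for $T$ rounds. If the importance weights $\pi/p$ have a known bound $M$, rejection sampling does this with $MT$ events on average.

The DR-ns evaluator of Dudík, Erhan, Langford and Li [4, 5] needs no such bound, and never consults $\mu$ beyond the logged propensity. It estimates its acceptance rate from the weights seen so far, and its most conservative setting is unbiased in the limit. This suggests asking for three properties together:

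- *Exactness.* The history has precisely the target distribution.
- *Minimal logging.* Only the propensity of the chosen action is available.
- *No overlap constant.* The guarantee holds whenever all actions have positive probability.

We determine when these properties are compatible and what they cost. None of our bounds depends on the size of the context space.

**Existing Methods.** Earlier approaches give up one of these properties or rely on repeated contexts.

- Replay by rejection sampling [10] needs a valid bound on the weights. The queue-based evaluator of Mandel et al. [12] needs the same state to recur.
- DR-ns and empirical supremum rejection sampling [2] estimate the bound, and are biased on finite logs. The bias bound of [4] involves a "bias mass" that the evaluator does not observe.
- Approximate rejection sampling [1] and the recent parameter-free uniform race [17] have error guarantees at a given budget. The budget needed for a prescribed error depends on the unknown distributions.
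- Greedy rejection sampling [6] is exact for unbounded weights, but uses full knowledge of both distributions.

**Contributions.** Our main result is a sharp quadratic law.

- We give an exact evaluator whose quadratic cost depends only on the running average of the target policy (Theorems 1–3). Deviations from $\mu$ in different rounds can cancel.
- We prove that every exact evaluator needs order $T^2$ events on some logs with bounded weights (Theorem 4 and Corollary 1). The two bounds meet, constant included (Theorem 5). The quadratic barrier persists if we tolerate constant bias, or ask only for the average reward (Theorem 6).
- We show that one extra logged probability removes the barrier (Proposition 1), and that stationarity of exploration cannot be dropped (Theorem 7).

Several ingredients are classical. Our acceptance rule is a weighted form of the "extra head" rule of Liggett [11] and Holroyd and Peres [8, Proposition 6]; see also Mörters and Redl [13]. The lower bounds in those papers concern shifts that preserve the law of an entire sequence, and do not constrain replay. We also use Rosenbluth weights [15] and reverse-time constructions for Bernoulli factories [14, 9]. The lower bound starts from the observation that the mean weight measures unsupported target mass, which Sachdeva et al. [16] use for policy learning.

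Sec. 2 presents the evaluator and Sec. 3 analyzes it. Sec. 4 contains the lower bounds, and Sec. 5 examines the logging assumptions.

## 2 An Exact Policy Evaluator

For a target history $h$ and an event $z=(x,a,r)$ logged with propensity $p$, write $w_h(z)=\pi(a|x,h)/p$.

---

**Algorithm 1** Deficit replay ($\pi$, horizon $T$, batch size $m\ge T$)

1. Draw $d\sim\text{Uniform}(0,1]$.
2. Repeat:
   - (a) Put the next $m$ logged events in a pool. Set $h\leftarrow\emptyset$, $W\leftarrow1$.
   - (b) For $t=1,\dots,T$:
     - i. $S_t\leftarrow\sum_{z\in\text{pool}}w_h(z)$
     - ii. $W\leftarrow W\cdot S_t/(m-t+1)$
     - iii. Choose $z$ from the pool with probability $w_h(z)/S_t$ (arbitrarily if $S_t=0$). Remove it and append it to $h$.
   - (c) If $W\ge d$, return $h$.
   - (d) $d\leftarrow d+1-W$

---

Step 2b proposes a history with a weight $W$ of mean one. The first proposal is accepted with probability $\min\{1,W\}$, which underrepresents heavy proposals. Step 2d carries the shortfall forward, so that later proposals must be heavy to be accepted. We will see that this compensation is exact.

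The batch size affects only the cost, and a natural choice is the length of the log. A batch takes $O(mT)$ evaluations of $\pi$. If $\pi=\mu$ and $m=T$, every event is used, so the idempotent self-evaluation of DR-ns is retained for stationary policies.

A finite log may end before the algorithm accepts. Discarding such runs would introduce bias. Scoring them as 0 and as 1 instead gives two estimates whose expectations bracket the true average reward.

## 3 Analysis

### 3.1 Definitions and Notation

Contexts lie in a standard Borel space and the action set is finite. An *instance* consists of distributions $D(x)$ and $D(r|x,a)$ and an exploration policy with $\mu(a|x)>0$ for all $x,a$. Exploration is stationary except in Theorem 7. Logged events are thus IID with some law $P$. Norms and inner products are those of $L^2(P)$.

Along a target history $h_T=(z_1,\dots,z_T)$, put $\pi_t=\pi(\cdot|\cdot,h_{t-1})$ and $w_t=w_{h_{t-1}}$. Then $\int w_t\,dP=1$, and the law of $h_T$ is

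$$Q(dh_T)=\prod_{t=1}^T w_t(z_t)P(dz_t).$$

The running average $\bar\pi_t=\frac1t\sum_{s\le t}\pi_s$ is an equally weighted version of the progressive validation policy of [4]. For a stationary policy $\nu$, let

$$\chi^2(\nu)=\|\nu/\mu-1\|^2=\mathbf E_x\sum_a\frac{\nu(a|x)^2}{\mu(a|x)}-1 .$$

An *evaluator* knows $\pi$ and $T$, but not $D$ or $\mu$. It reads events with their propensities, may randomize, and stops after $N$ events. It may output any history, including events that were never logged. It is *$\delta$-accurate* if, on every instance, it stops almost surely and its output law is within total variation distance $\delta$ of $Q$. It is *exact* if $\delta=0$.

We write $(n)_T=n(n-1)\cdots(n-T+1)$, and $\Phi$ for the distribution function of a standard normal $Z$.

### 3.2 Bias Analysis

**Theorem 1.** *Algorithm 1 is exact for every $m\ge T$.*

No moment assumption is needed. The proof rests on two lemmas, proved in Appendix A. The first describes a batch, and the second the acceptance rule.

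**Lemma 1.** *Let $y=(y_1,\dots,y_{m-T})$ be the events left in the pool after Step 2b. For every $F\ge0$,*

$$\mathbf E[W F(h,y)]=\int F\,d(Q\otimes P^{m-T}).$$

**Lemma 2.** *Let $(h^{(k)},W_k)$ be IID, with $W_k\ge0$ and $\mathbf EW_k=1$. Let $d_1$ be independent and uniform on $(0,1]$, let $d_{k+1}=d_k+1-W_k$, and let $\tau=\min\{k:W_k\ge d_k\}$. For every $F\ge0$,*

$$\mathbf E[F(h^{(\tau)});\,\tau<\infty]=\mathbf E[W_1F(h^{(1)})].$$

*Proof of Theorem 1.* The batches are IID, and Lemma 1 gives $\mathbf EW=1$. By Lemma 2 with $F=1$, the algorithm stops almost surely. For general $F$, the two lemmas show that its output has law $Q$. □

### 3.3 Sample Complexity

Define

$$\Gamma=\mathbf E_Q\Big[\max_{t\le T}\,t^2\chi^2(\bar\pi_t)+\sum_{t=1}^T\chi^2(\pi_t)\Big].$$

**Theorem 2.** *Algorithm 1 has the following guarantees.*

*(a) If $m\ge2T$, then $\mathbf P[N>m]\le7\sqrt{\Gamma/m}$.*

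*(b) Consider instances indexed by $T\to\infty$ whose weights $w_t$ are uniformly bounded and for which $\chi^2(\bar\pi_T)\to\sigma^2>0$ in probability. For fixed $c>0$ and $m=\lfloor cT^2\rfloor$,*

$$\liminf_{T\to\infty}\mathbf P[N\le m]\ \ge\ 2\Phi\Big(-\frac{\sigma}{2\sqrt c}\Big)=\mathbf P\Big[\frac{\sigma^2}{4Z^2}\le c\Big].$$

The divergences of individual rounds enter $\Gamma$ only additively. Because all rounds share one pool, their sampling errors combine to first order into the error for the average policy.

*Proof.* We have $\mathbf P[N\le m]=\mathbf E\min\{1,W\}$, and $W$ is a function of $(h,y)$. By Lemma 1, this probability equals the expectation of $\min\{1,1/W\}$ under $Q\otimes P^{m-T}$. All expectations below are under that law.

Put $m_t=m-t+1$, $u_t=w_t-1$ and $H_s=\sum_{t\le s}u_t/m_t$. The function $H_s$ is determined by $h_{s-1}$, and $\int H_s\,dP=0$. The pool in round $t$ consists of $z_t,\dots,z_T$ and $y$. Since $\log v\le v-1$,

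$$\log W\le X:=\sum_t\Big(\frac{S_t}{m_t}-1\Big)=\sum_sH_s(z_s)+\sum_jH_T(y_j).$$

Consequently

$$\mathbf P[N\le m]\ge\mathbf E\min\{1,e^{-X}\}\ge1-\mathbf EX_+ .\tag{1}$$

We may assume $\Gamma<\infty$. Decompose $X=B+A+Y$, where

$$B=\sum_s\langle H_s,w_s\rangle,\qquad A=\sum_s\big(H_s(z_s)-\langle H_s,w_s\rangle\big),\qquad Y=\sum_jH_T(y_j).$$

*The drift $B$.* For any sequence with $e_0=0$, summation by parts gives

$$\sum_{s=1}^T m_s(e_s-e_{s-1})=(m-T)e_T+\sum_{s=1}^Te_s.\tag{2}$$

Since $u_s=m_s(H_s-H_{s-1})$, we have

$$2\langle H_s,w_s\rangle=2\langle H_s,u_s\rangle=m_s\big(\|H_s\|^2-\|H_{s-1}\|^2\big)+\|u_s\|^2/m_s.$$

Therefore

$$2B=(m-T)\|H_T\|^2+\sum_s\|H_s\|^2+\sum_s\|u_s\|^2/m_s.\tag{3}$$

In particular $B\ge0$. Let $\beta=\mathbf EB$.

*The unused events $Y$.* Given $h$, the variable $Y$ is centered with variance $(m-T)\|H_T\|^2\le2B$. Hence $\mathbf EY_+\le\frac12\sqrt{2\beta}$.

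*The martingale $A$.* Let $f(v)=\min\{v^2,|v|\}$ and $\varphi(v)=\int_0^vf$, so that $\varphi(v)\le v^2/2$. Since $f$ is 2-Lipschitz,

$$f(v)(v-v')\le\varphi(v)-\varphi(v')+(v-v')^2.$$

Substituting $w_s=1+m_s(H_s-H_{s-1})$ gives, pointwise,

$$w_sf(H_s)\le H_s^2+m_s\big(\varphi(H_s)-\varphi(H_{s-1})\big)+u_s^2/m_s .$$

By (2) and (3), $\sum_s\int w_sf(H_s)\,dP\le3B$. Split each $H_s$ according to whether $|H_s|\le1$. This splits $A$ into two martingales. The first has second moment at most $3\beta$, and the second has absolute mean at most $6\beta$. Hence $\mathbf EA_+=\frac12\mathbf E|A|\le\frac12\sqrt{3\beta}+3\beta$.

*Part (a).* By (1),

$$\mathbf P[N>m]\le\min\{1,\ 4\beta+1.6\sqrt\beta\}\le3\sqrt\beta.$$

Let $G_t=\sum_{s\le t}u_s$, so that $\|G_t\|^2=t^2\chi^2(\bar\pi_t)$. Then

$$H_s=\frac{G_s}{m_s}-\sum_{t<s}G_t\Big(\frac1{m_{t+1}}-\frac1{m_t}\Big).$$

As $m_s\ge m/2$, we get $\|H_s\|\le(3/m)\max_t\|G_t\|$. Now (3) gives $\beta\le4.5\,\Gamma/m$, and $3\sqrt{4.5}<7$.

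*Part (b).* In supremum norm, $H_s=O(1/T)$ and $H_T-G_T/m=O(1/T^2)$. Thus $(m-T)\|H_T\|^2\to b^2:=\sigma^2/c$ in probability. The other two terms of (3) are $O(1/T)$, so $B\to b^2/2$. Also $\mathbf EA^2=O(1/T)$.

Given $h$, the variable $Y$ is a sum of IID centered terms of size $O(1/T)$ whose total variance tends to $b^2$. By the central limit theorem, $X$ converges in law to $\mathcal N(b^2/2,b^2)$. Under this limit, $\mathbf P[X\le0]$ and $\mathbf E[e^{-X};X>0]$ both equal $\Phi(-b/2)$. The claim follows from (1). □

If computation is no concern, one evaluator matches all batch sizes at once. The proof is in Appendix B.

**Theorem 3.** *There is an exact evaluator with no parameters such that, on every instance and for every $n\ge T$, its probability of stopping within $n$ events is at least that of Algorithm 1 with $m=n$.*

## 4 Lower Bounds

Suppose that the exploration policy almost never takes the target's action on an unpredictable fraction $\eta$ of the contexts. The only trace of this in the log may be that the mean weight is $1-\eta$, which takes order $1/\eta^2$ events to detect. Yet $\eta\approx1/T$ is enough to change a history of length $T$. An accurate evaluator must therefore wait for order $T^2$ events, even when nothing is missing.

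### 4.1 Masked Instances

Fix a distribution $D$, a target $\pi$, an action set $\mathcal A_0$ and an integer $J$. Fix values $\mu_0(a|x)\in\{0,\frac1J,\dots,1\}$ for $a\in\mathcal A_0$, with $\gamma(x):=\sum_a\mu_0(a|x)\in(0,1]$. Call $(x,a)$ *real* if $\mu_0(a|x)>0$. Add $J$ *dummy* actions with fixed rewards. We assume that $\pi$, when run on $D$, plays only real pairs. Every target on $\mathcal A_0$ fits this description with $J=2|\mathcal A_0|$ and $\mu_0=1/J$.

Append to each context an integer tag, which the target ignores. A *masked instance* is specified by an integer $L$, a number $\varepsilon\in(0,\frac12]$, and an ordering of the dummies for each tag. The tag is independent and uniform on $\{1,\dots,L\}$, and rewards do not depend on it. The exploration policy gives

- probability $(1-\varepsilon)\mu_0(a|x)$ to each real action,
- probability $(1-\varepsilon)/J$ to each of the first $J(1-\gamma(x))$ dummies,
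- total probability $\varepsilon$, shared equally, to the remaining actions.

Masked instances with the same $\varepsilon$ have identically distributed weights, bounded by $2J$. Their exploration policies differ only on actions that the target never plays.

Let $\bar\mu(a|x)$ equal $\mu_0(a|x)$ on $\mathcal A_0$ and $(1-\gamma(x))/J$ on each dummy. Let $P_0$ be the law of $(x,a,r)$ under $D$ and $\bar\mu$. Call a bounded function $g(x,a)$ *admissible* if

- $g\ge0$ on real pairs, and for each $x$ it takes one common value on the dummies;
- $\sum_a\bar\mu(a|x)g(x,a)=0$ for each $x$, and $g$ is not $P_0$-almost surely zero.

Put $\psi(\theta)=\int e^{-\theta g}\,dP_0$, which exceeds 1 for $\theta\ne0$.

**Theorem 4.** *Let $g$ be admissible, $\theta>0$, and $\rho=(\psi(\theta)\psi(-\theta))^{-1/2}$. For every $\delta$-accurate evaluator and every $\zeta>0$, there is a masked instance with $\varepsilon\le\zeta$ on which*

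$$\mathbf E\rho^N\le\Big(\delta+\mathbf E_Q\,e^{-\theta\sum_tg(x_t,a_t)}\Big)^{1/2}+\zeta .$$

For the proof, we define an *ideal log* $\mathbf P_\theta$ for each $\theta\in\mathbb R$. Its events are IID with law $e^{-\theta g}P_0/\psi(\theta)$ and carry independent uniform tags. The recorded propensity is $(1-\varepsilon)\mu_0(a|x)$ on real pairs and $(1-\varepsilon)/J$ on dummies. An evaluator can be run on this stream, although no single instance produces it. The next lemma approximates it by a mixture of instances.

**Lemma 3.** *For every $\theta\ge0$, $r^*\in[0,1]$, $L$ and $\varepsilon$, there is a random instance with the following properties on average over its choice.*

*(i) Its first $n$ events are within total variation distance $n^2/L+n\varepsilon$ of those of $\mathbf P_\theta$.*

*(ii) A target history avoids the reward $r^*$ with probability at most $\mathbf E_Q\,e^{-\theta\sum_tg(x_t,a_t)}+T^2/L$.*

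*For $\theta=0$, the instance is always masked.*

*Proof.* Let $\psi_x=\sum_a\bar\mu(a|x)e^{-\theta g(x,a)}$. By Jensen's inequality $\psi_x\ge1$, so $v(x,a):=e^{-\theta g(x,a)}/\psi_x\le1$ on real pairs. Draw contexts from $\psi_xD(dx)/\psi(\theta)$.

Independently for each tag $\ell$, choose a uniform ordering of the dummies and independent variables $\xi_{\ell,a}$ uniform on $[0,1]$. A real pair is *hidden* at tag $\ell$ if $\xi_{\ell,a}>v(x,a)$. A hidden pair has reward $r^*$. Define the exploration policy by the three rules above, treating hidden pairs as not real and reducing $\gamma(x)$ accordingly. Some action is always left to receive the mass $\varepsilon$, because all dummies are used only when all real actions are hidden.

The first $n$ tags are distinct except with probability $n^2/L$. Given distinct tags, the events are independent after averaging over the instance. Each is produced by the third rule with probability $\varepsilon$. Otherwise, it is the real pair $(x,a)$ with probability

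$$\frac{\psi_xD(dx)}{\psi(\theta)}\,\mu_0(a|x)\,v(x,a)=\frac{e^{-\theta g(x,a)}}{\psi(\theta)}\,D(dx)\,\mu_0(a|x),$$

and the remaining mass at $x$ is shared equally by the dummies. Rewards and propensities also agree with $\mathbf P_\theta$, which proves (i).

Similarly, given $T$ distinct tags, the target avoids all hidden pairs with probability

$$\mathbf E_Q\prod_t\frac{\psi_{x_t}v(x_t,a_t)}{\psi(\theta)}\le\mathbf E_Q\,e^{-\theta\sum_tg(x_t,a_t)}.$$

This proves (ii). For $\theta=0$, nothing is hidden and $D$ is unchanged. □

*Proof of Theorem 4.* Fix $n$, $L$ and $\varepsilon$, and run the evaluator on $\mathbf P_\theta$. Only countably many reward values appear in its output with positive probability. Choose $r^*$ to be none of these. This is possible because the ideal log does not depend on $r^*$.

On each instance of Lemma 3, the output avoids $r^*$ with probability at most $\delta$ more than the target does. Averaging and applying (i) and (ii),

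$$\mathbf P_\theta[N\le n]\le\delta+\mathbf E_Q\,e^{-\theta\sum_tg(x_t,a_t)}+(n^2+T^2)/L+n\varepsilon.\tag{4}$$

Let $R_k^\pm$ be the likelihood ratio of $\mathbf P_{\pm\theta}$ to $\mathbf P_0$ on the first $k$ events. The product $R_k^+R_k^-=\rho^{2k}$ is deterministic. By Cauchy–Schwarz,

$$\mathbf E_0[\rho^N;N\le n]=\mathbf E_0\Big[\sqrt{R_N^+R_N^-};\,N\le n\Big]\le\sqrt{\mathbf P_\theta[N\le n]\,\mathbf P_{-\theta}[N\le n]}\le\sqrt{\mathbf P_\theta[N\le n]}.$$

By Lemma 3 with $\theta=0$, some masked instance satisfies

$$\mathbf E\rho^N\le\mathbf E_0[\rho^N;N\le n]+\rho^n+n^2/L+n\varepsilon.$$

Combine these inequalities with (4). Choose $n$ large, and then $L$ large and $\varepsilon$ small. □

**Corollary 1.** *Suppose $\gamma(x)\le\gamma<1$ for all $x$. For every target, every exact evaluator and every $n$,*

$$\inf_{\text{masked}}\mathbf P[N\le n]\le\exp\Big(-\frac{(1-\gamma)^2T^2}{2n}\Big),\qquad\sup_{\text{masked}}\mathbf EN=\infty.$$

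*For $\delta$-accurate evaluators and $n=o(T^2)$, the infimum is at most $\sqrt\delta+o(1)$.*

*Proof.* Take $g=I((x,a)\text{ is real})-\gamma(x)$. Hoeffding's lemma gives $\rho\ge e^{-\theta^2/8}$, so

$$\inf\mathbf Ee^{-\theta^2N/8}\le\big(\delta+e^{-\theta(1-\gamma)T}\big)^{1/2}.$$

Markov's inequality with $\theta=2(1-\gamma)T/n$ gives the first claim. Jensen's inequality gives $\sup\mathbf EN\ge4(1-\gamma)T/\theta$ for every $\theta>0$, which is the second. For the last claim, use Markov's inequality with $\theta T\to\infty$ and $n\theta^2\to0$. □

Three actions suffice for this effect. With one real action, $\mu_0=\frac12$ and $J=2$, rejection sampling uses about $2T$ events if it is told the bound. An exact evaluator that is not told has worst-case probability at most $e^{-T^2/(8n)}$ of finishing within $n$ events.

### 4.2 The Sharp Constant

Since the mean cost is unbounded, we compare evaluators through the Laplace transform of $N$.

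**Theorem 5.** *Suppose that $\mathbf E_Q\mathbf E_x\sum_a|\bar\pi_T(a|x)-\nu(a|x)|\to0$ for a stationary policy $\nu$ supported on real pairs, with $\nu\ge\mu_0$. Suppose also that*

$$\sigma^2:=\mathbf E_x\sum_{a:\,(x,a)\text{ real}}\frac{\nu(a|x)^2}{\mu_0(a|x)}-1>0.$$

*Then for every $\lambda>0$,*

$$\lim_{T\to\infty}\ \sup_{\text{exact evaluators}}\ \inf_{\text{masked},\ \varepsilon\le1/T}\mathbf Ee^{-\lambda N/T^2}=e^{-\sigma\sqrt{\lambda/2}}=\mathbf E\exp\Big(-\lambda\,\frac{\sigma^2}{4Z^2}\Big).$$

*The evaluator of Theorem 3 attains the limit for all $\lambda$ simultaneously.*

For example, let the target cycle through $K$ actions, and let $\mu_0=1/(2K)$. Each round has divergence $2K-1$, but $\sigma^2=1$. The optimal quadratic term does not depend on $K$.

*Proof.* The second equality is the Laplace transform of the Lévy distribution.

*Achievability.* Along any sequence of masked instances with $\varepsilon\le1/T$, the weights are bounded and $\chi^2(\bar\pi_T)\to\sigma^2$ in probability. Write

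$$\mathbf Ee^{-\lambda N/T^2}=\int_0^\infty\lambda e^{-\lambda c}\,\mathbf P[N\le cT^2]\,dc,$$

and apply Theorem 3, Theorem 2(b) and Fatou's lemma.

*Converse.* Let $g=\nu/\mu_0-1$ on real pairs and $g=-1$ elsewhere. This function is admissible. Both $\int g^2\,dP_0$ and the mean of $g$ under $\nu$ equal $\sigma^2$.

Under $Q$, the average $\frac1T\sum_tg(x_t,a_t)$ differs from the mean of $g$ under $\bar\pi_T$ by an average of bounded martingale differences. It therefore tends to $\sigma^2$ in probability. For $\theta=b/T$ with $b>0$ fixed, bounded convergence and Taylor expansion give

$$\mathbf E_Q\,e^{-\theta\sum_tg(x_t,a_t)}\to e^{-b\sigma^2},\qquad-T^2\log\rho\to b^2\sigma^2/2.$$

If $b<\sqrt{2\lambda}/\sigma$, then $e^{-\lambda/T^2}\le\rho$ for large $T$. Theorem 4 with $\zeta=1/T$ bounds the limit superior by $e^{-b\sigma^2/2}$. Let $b$ increase to $\sqrt{2\lambda}/\sigma$. □

### 4.3 Estimating the Reward Alone

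A constant number of exact histories determines the average reward to constant accuracy. In the worst case, skipping the histories saves only a constant factor.

**Theorem 6.** *There is a three-action target with the following property. Let $T>4$, and suppose that on every instance an estimator stops almost surely and, with probability at least $0.9$, is within $1/4$ of the expected average reward. Then for every $n\ge1$ there is an instance with weights $w_t\le3$ on which*

$$\mathbf P[N\le n]\le0.2+3\sqrt n/T.$$

*Proof.* Take one real action with $\mu_0=\frac12$ and reward 0, and two dummies with reward 1. The context consists of the tag alone. The target plays the real action until it sees reward 1, and plays a dummy afterwards. On masked instances with $\varepsilon\le\frac13$, its value is 0 and its weights are at most 3.

Use the construction of Lemma 3 with $r^*=1$, with $g=1$ on the real action and $g=-1$ on the dummies, and with $\tanh\theta=\eta:=4/T$. Each tag hides the real action independently with probability $\eta$. With probability tending to one as $L\to\infty$, the hidden fraction exceeds $2/T$. The target then has fewer than $T/2$ rounds of zero reward in expectation, so its value exceeds $1/2$.

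Let $\hat V$ be the estimate. By Lemma 3(i), both $\mathbf P_0[N\le n,\hat V>\frac14]$ and $\mathbf P_\theta[N\le n,\hat V\le\frac14]$ are at most $0.1+o(1)$ as $L\to\infty$ and $\varepsilon\to0$. The likelihood ratio of one event is $1\pm\eta$, so its KL divergence is at most $\eta^2$. Pinsker's inequality gives

$$\mathbf P_0[N\le n]\le0.2+\eta\sqrt{n/2}+o(1).$$

Since $4/\sqrt2<3$, Lemma 3(i) with $\theta=0$ supplies the required masked instance. □

## 5 The Logging Assumptions

The quadratic cost comes from the format of the log.

**Proposition 1.** *Suppose each event also records an independent, uniformly chosen action $a'$ among the $K$ actions, together with $\mu(a'|x)$. Then there is an exact evaluator with $\mathbf EN\le(K+4M)T$ whenever the weights are at most $M$. It does not need to know $M$.*

*Proof.* Let the *class* of a weight $w$ be the least integer $j\ge0$ with $w\le2^j$. In round $t$, first accept pairs $(x,a')$ with probability $\pi_t(a'|x)$. After $K$ events on average, this yields a pair from the target law, with no reward but with a known weight. Its class is $j$ with the target probability, say $q_j$.

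Now read fresh events, accepting those of class $j$ with probability $w_t(z)/2^j$. The first accepted event has the target law conditioned on class $j$, and arrives after $2^j/q_j$ events on average. Averaging over $j$ gives the target law, at a mean cost of at most $\sum_{j\le\lceil\log_2M\rceil}2^j\le4M$. □

With two actions the extra probability can be computed from $p$. Three is thus the smallest number of actions for which the barrier occurs.

DR-ns also accepts nonstationary exploration. At that level of generality, no replay method can be exact.

**Theorem 7.** *Let contexts lie in $[0,1]$, let there be two actions, and let the target play action 1 for $T=1$ round. No estimator bounded by a constant stops almost surely and is unbiased for the expected reward under every $D$ and every nonstationary exploration policy with positive propensities. This holds even if exploration is uniform in all rounds but one.*

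The reward in an exact replay would be such an estimator. The proof is in Appendix C.

## 6 Conclusion and Future Work

A stationary log of chosen-action propensities supports exact replay without any overlap constant. The cost is quadratic in the horizon and is governed by the target's time-averaged policy. Logging the probability of one random action per event reduces it to linear.

Two questions remain. Theorem 5 is a minimax statement for masked families with $\nu\ge\mu_0$. We have not determined the constant for other families, or for targets whose running average has a random limit. Also, Algorithm 1 is efficient but uses one batch size, whereas the evaluator of Theorem 3 takes exponential time. An efficient evaluator with the guarantee of Theorem 3 would close this gap.

## A Proofs of Lemmas 1 and 2

For a tuple $i=(i_1,\dots,i_T)$ of distinct log indices, let $h(i)$ be the corresponding history. Let $\omega(i)=\prod_tw_t(z_{i_t})$, with the weights computed along $h(i)$.

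*Proof of Lemma 1.* Given the batch, the probability of choosing $i$, multiplied by the resulting $W$, equals

$$\prod_t\frac{w_t(z_{i_t})}{S_t}\cdot\frac{S_t}{m-t+1}=\frac{\omega(i)}{(m)_T}.\tag{5}$$

If some $S_t=0$, then $W$ and $\omega(i)$ both vanish, and the conclusion still holds. For fixed $i$, weighting the IID batch by $\omega(i)$ gives $h(i)$ the law $Q$ and leaves the other events independent with law $P$. Sum over the $(m)_T$ tuples. □

*Proof of Lemma 2.* If $W_1=1$ almost surely, then $\tau=1$ and the claim is clear. Otherwise, define the measure

$$\kappa(\cdot)=\sum_{k\ge1}\mathbf P[\tau\ge k,\ d_k\in\cdot\,].$$

The pair $(h^{(k)},W_k)$ is independent of $d_k$ and the event $\{\tau\ge k\}$. Hence the left side of the claim equals $\mathbf E[F(h^{(1)})\,\kappa((-\infty,W_1])]$. It suffices to show that $\kappa$ is Lebesgue measure on $(0,\infty)$.

Step $j$ rejects exactly when $d_{j+1}>1$. Thus the term $k=1$ is Lebesgue measure on $(0,1]$, and the other terms live on $(1,\infty)$. Let $V_n=\sum_{j\le n}(1-W_j)$, so that $d_{n+1}=d_1+V_n$. At a point $v>1$, the term $k=n+1$ has density

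$$\mathbf P\big[\,0<v-V_n\le1,\ \ v-(V_n-V_j)>1\text{ for }1\le j\le n\,\big].$$

Reversing the order of $W_1,\dots,W_n$ turns this into

$$\mathbf P\big[\,V_0,\dots,V_{n-1}<v-1\le V_n<v\,\big].$$

The condition $V_n<v$ is automatic, because each step is at most 1. So this is the probability that the walk first enters $[v-1,\infty)$ at time $n$. A nondegenerate mean-zero random walk is almost surely unbounded above [3]. These probabilities therefore sum to 1. □

## B Proof of Theorem 3

For a set $S$ of $n\ge T$ log indices, define a measure on tuples from $S$ by $\Lambda_S(i)=\omega(i)/(n)_T$. Write $|\cdot|$ for total mass. Counting the indices outside a tuple gives

$$\Lambda_S=\frac1n\sum_{j\in S}\Lambda_{S\setminus j}\qquad(n>T).$$

We recursively construct measures $A_S\le\Lambda_S$ with $|A_S|=\min\{1,|\Lambda_S|\}$. Put $B_S=0$ if $n=T$, and $B_S=\frac1n\sum_{j\in S}A_{S\setminus j}$ otherwise. By induction, $B_S\le\Lambda_S$ and $|B_S|\le1$. Let $A_S$ be the unique point on the segment from $B_S$ to $\Lambda_S$ with the required mass.

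If the evaluator is still running after reading the events $S=\{1,\dots,n\}$, it returns $h(i)$ with probability

$$\frac{A_S(i)-B_S(i)}{1-|B_S|},$$

where $0/0=0$. With the remaining probability it reads another event.

Suppose a fixed collection $S$ is presented in uniformly random order. We claim that $i$ is returned within $n$ steps with probability $A_S(i)$. By induction and conditioning on the last event, $i$ is returned earlier with probability $B_S(i)$. The evaluator thus reaches step $n$ with probability $1-|B_S|$. Its rule at that step does not depend on the order, so the step contributes $A_S(i)-B_S(i)$, proving the claim.

The log is exchangeable. Hence, for $S=\{1,\dots,n\}$ and $F\ge0$,

$$\mathbf E[F(\text{output});N\le n]=\mathbf E\sum_iA_S(i)F(h(i))\le\mathbf E\sum_i\Lambda_S(i)F(h(i))=\int F\,dQ,$$

and $\mathbf P[N\le n]=\mathbf E\min\{1,|\Lambda_S|\}$.

The mass $|\Lambda_S|$ is a U-statistic with an integrable kernel of mean 1, so it tends to 1 almost surely [7]. Thus $N<\infty$ almost surely. The output law is a probability measure dominated by $Q$, and so equals $Q$.

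Finally, (5) shows that $|\Lambda_S|=\mathbf E[W\mid\text{batch}]$ for Algorithm 1 with $m=n$. Jensen's inequality gives $\mathbf P[N\le n]\ge\mathbf E\min\{1,W\}$. □

## C Proof of Theorem 7

Suppose $\hat V$ is such an estimator, with $|\hat V|\le C$. For $v\in(0,1)$, let $\mathbf P^v$ be the log with uniform contexts and uniform exploration, in which action 1 pays Bernoulli$(v)$ and action 2 pays 0.

Fix a round $k$, an event $\mathcal E$ determined by the first $k-1$ events and $x_k$, and $q=(q_0,q_1)\in(0,1)^2$. Define $\mathbf P^{v,q}$ by changing round $k$ on $\mathcal E$ as follows. Draw $y\sim\text{Bernoulli}(v)$. With probability $q_y$, log $(a,r,p)=(1,y,q_y)$. Otherwise, log $(2,0,1-q_y)$.

*Step 1: the estimator has mean $v$ under $\mathbf P^{v,q}$.* This law is dominated by $\mathbf P^{v,(q_0,q_0)}+\mathbf P^{v,(q_1,q_1)}$. Both summands come from valid instances, so the estimator stops almost surely.

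Partition $[0,1]$ into $L$ equal intervals, and give them IID Bernoulli$(v)$ labels $y(x)$. Let action 1 pay $y(x)$, and give it propensity $q_{y(x)}$ in round $k$ on $\mathcal E$. Each labeling gives a valid instance, and the values average to $v$. Unless two contexts share an interval, the first $n$ events of this mixture can be coupled with those of $\mathbf P^{v,q}$. Thus

$$|\mathbf E^{v,q}\hat V-v|\le2C\big(n^2/L+\mathbf P^{v,q}[N>n]\big).$$

Let $L\to\infty$ and then $n\to\infty$.

*Step 2: the reward in round $k$ has no influence.* Let $G(a,r,p)$ be the expectation of $\hat V\,I(\mathcal E)$ when round $k$ is forced to record $(a,r,p)$ and everything else follows $\mathbf P^v$. Put

$$c_y(p)=p\,G(1,y,p)+(1-p)\,G(2,0,1-p).$$

By Step 1, $(1-v)c_0(q_0)+vc_1(q_1)$ does not depend on $q$. So $c_0$ and $c_1$ are constant. Their difference is $p\,(G(1,1,p)-G(1,0,p))$, which tends to zero with $p$ and is therefore identically zero. In particular, $G(1,1,\frac12)=G(1,0,\frac12)$.

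*Step 3: contradiction.* Let $Y_k=\mathbf E^v[\hat V\mid\text{first }k\text{ events}]$. Since $\mathcal E$ was arbitrary, $Y_k$ almost surely takes the same value at $(a_k,r_k)=(1,0)$ and $(1,1)$.

Take $v'\ne v$ in $(0,1)$. The laws $\mathbf P^v$ and $\mathbf P^{v'}$ have the same null sets on finite prefixes. Their transitions differ only in how they divide probability between those two outcomes. Hence $Y_k$ is also a martingale under $\mathbf P^{v'}$, and $\mathbf E^{v'}Y_k=v$.

Given the first $k$ events, the estimator's behavior up to time $k$ does not depend on the instance. Consequently

$$|v-v'|=\big|\mathbf E^{v'}Y_k-\mathbf E^{v'}\hat V\big|\le2C\,\mathbf P^{v'}[N>k]\to0,$$

a contradiction. □
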